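# Exact Linear Envelopes for Nonlinear Hamilton-Jacobi Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamilton-Jacobi reachability (HJR) certifies safety and goal satisfaction through the value of a differential game. Sharpless, Chow and Herbert bounded this value by that of a linear game with a convex cost, in which an antagonist controls the linearization error. Their bound is one-sided and can be loose. We show that a larger linear game removes the loss. For Lipschitz dynamics and cost, compact input sets, a finite horizon and a bounded set of initial states in $\mathbb R^n$, we construct a linear game in dimension $5n+18$ whose value on a fixed paraboloid *equals* the nonlinear *Reach* or *Avoid* value. The game has smooth coefficients, compact convex input sets, no state constraints and an extended-valued convex terminal cost. Its data are written directly from the Hamiltonian and the cost. Truncation to $N$ rounds gives conservative envelopes with gap $O(N^{-1/2})$. In contrast, on a planar example, convex envelopes that hand the residual of a $C^1$ lift to the antagonist have a gap of at least 2 in every dimension. Our result is a representation theorem: the truncated games require nested Hopf formulas, and we do not claim an efficient algorithm.

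## I. Introduction

Safety-critical autonomous systems must meet their specifications despite nonlinear dynamics and unknown disturbances. *Hamilton-Jacobi reachability* poses this requirement as a zero-sum differential game, whose value identifies the states from which a target can be reached or avoided [2]. Computing that value on a grid has a cost exponential in the dimension.

Linear games with convex terminal costs have more structure. Their Hamiltonians can be made independent of the state, their values are convex, and they can be studied with the *Hopf formula* [3], [4]. Sharpless, Chow and Herbert [1] carried this structure over to nonlinear systems by giving the linearization error to the adversary. Their main theorem states that the resulting linear game is a conservative envelope of the true game. The gap is governed by the size of the nonlinearity on a large set of trajectories.

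Later work reduces the gap by *lifting* the state. The antagonistic error was extended to augmented coordinates in [5]. Sutavani and Vaidya [6] obtained upper and lower bounds in Koopman eigenfunction coordinates, and noted that convergence needs approximation properties that they do not establish. Exact Koopman linear models of control systems exist only under strong structural conditions [7], [8]. These results leave open whether conservativeness is a necessary price of passing to a finite-dimensional linear game with a convex cost.

In this work, we show that it is not. We store the state on a paraboloid and let the minimizing player update it with moves from a convex set. The opponent may freeze the game at any round and audit the update. Since a point of a paraboloid is not an average of other points of it, only a correct update passes. Two additional linear coordinates make the audit possible without state constraints.

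Our contributions are the following.

1. Under Lipschitz assumptions that cover those of [1], and for bounded sets of initial states, we replace the inequalities of [1, Thm. 3] by an equality with a linear game in dimension $5n+18$ (Theorem 2).
2. We obtain conservative envelopes of any prescribed accuracy in the same dimension, with Lipschitz convex costs and finitely many nested Hopf formulas (Corollary 2).
3. For $C^2$ input-affine systems with convex input sets and cost, we describe the linear game by explicit convex inequalities (Corollary 3).
4. We give a planar example on which no $C^1$ lift with a convex cost and a global antagonistic error can close the gap (Theorem 3).

Several ingredients come from earlier work. The time discretization adapts the guide method of Krasovskii and Subbotin [10] and games in which a player announces a gradient [11], [12]. Its square-root rate is classical [13]. Exactness through zero variance is familiar from convex reformulations such as Burer's [14]. Multilevel linear programs can encode discrete choices [15], and an adversary replaces state constraints in [16]. To our knowledge, the exact representation of nonlinear differential games proved here is new.

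## II. Preliminaries

We consider the system

$$\dot\xi(\tau)=f(\xi(\tau),u(\tau),d(\tau),\tau),\qquad \xi(t)=x,\qquad 0\le t\le\tau\le T,\tag{1}$$

with measurable inputs in compact sets $\mathcal U,\mathcal D$ and initial states in $X=\{x\in\mathbb R^n:|x|\le R_0\}$. The map $f$ is continuous, bounded by $M>0$ and $L$-Lipschitz in the state. The terminal cost $J$ is $L_J$-Lipschitz and need not be convex.

These assumptions cover the setting of [1], where $f$ is Lipschitz and $J$ is finite and convex. Trajectories from $X$ then remain in a ball. Outside it, $f$ may be cut off smoothly and $J$ replaced by a convex Lipschitz extension, without changing any value on $X\times[0,T]$.

**Running Example (Planar rotation).** Let $T=\pi$ and

$$\dot\xi=u\,(-\xi_2,\xi_1),\qquad |u|\le1,\qquad J(x)=|x-(1,0)|-\tfrac12,\tag{2}$$

with no disturbance. Every point of the unit circle can be steered to the center of the target.

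### A. Hamilton-Jacobi Reachability Problem

With $\mathfrak d$ ranging over non-anticipative disturbance strategies, the *Reach* and *Avoid* values are

$$V(x,t)=\sup_{\mathfrak d}\inf_{u(\cdot)}J(\xi(T)),\qquad V^-(x,t)=\inf_{\mathfrak d}\sup_{u(\cdot)}J(\xi(T)).$$

Their Hamiltonians are

$$H(x,q,\tau)=\min_u\max_d q\cdot f(x,u,d,\tau),\qquad H^-(x,q,\tau)=\max_u\min_d q\cdot f(x,u,d,\tau).$$

Reach and avoid sets are read from the sublevel sets of the values.

We use two facts from Evans and Souganidis [9, Thms. 3.1 and 3.2]: $V$ is continuous, and for $t\le t+h\le T$,

$$V(x,t)=\sup_{\mathfrak d}\inf_{u(\cdot)}V(\xi(t+h),t+h).\tag{3}$$

Their boundedness assumption on $J$ is immaterial here because $f$ is bounded.

### B. Linear Envelopes and the Hopf Formula

After a linear change of variables, a linear game takes the form

$$\dot z=B_1(s)u_1+B_2(s)u_2,\qquad u_1\in U_1,\quad u_2\in U_2.\tag{4}$$

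Player Min chooses $u_1$ to minimize a convex terminal cost $\hat J$, and player Max chooses $u_2$ to maximize it. The Hamiltonian

$$H_{\rm lin}(p,s)=\min_{u_1}p\cdot B_1(s)u_1+\max_{u_2}p\cdot B_2(s)u_2$$

does not depend on $z$. The Hopf formula on an interval $I$ is

$$\sup_p\Big\{p\cdot z-\hat J^\star(p)+\int_IH_{\rm lin}(p,s)\,ds\Big\},\tag{5}$$

where $\hat J^\star$ is the convex conjugate. In general, (5) is only a lower bound on the value.

The result that we improve is the following. It is not used in our proofs.

**Theorem 1 (Sharpless, Chow and Herbert [1, Thm. 3]).** *In the setting of [1], let $\ell$ be a linear model, and suppose $|f-\ell|\le\delta$ on a bounded set containing all trajectories that end in $\{J\le c\}$. Let $V_\delta,V_\delta^-$ be the values for the dynamics $\ell+\varepsilon$, where the adversary also chooses $|\varepsilon|\le\delta$. Then $V\le V_\delta$ and $V^-\ge V^-_\delta$ on the $c$-sublevel sets of the true values.*

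## III. Exact Envelopes with Linear Systems

In this section, $(V,H)$ denotes either the *Reach* pair or the *Avoid* pair $(V^-,H^-)$. The controller corresponds to Min in the first case and to Max in the second. We first reduce the problem to a game in which Min has finitely many choices, and then realize that game by (4).

### A. A Game with $n+1$ Choices

Set $K=nM$ and $\Lambda=L_Je^{LT}$. Let $w_0,\dots,w_n$ be the vertices of a regular simplex centered at $0$ with $|w_i|=K$. This simplex contains the ball of radius $M$. Define the compact convex sets

$$Y=\{(x,t,e):0\le t\le T,\ |x|\le R_0+Kt,\ 0\le e\le Tt\},$$

$$\Omega=\{(q,\theta):|q|\le\Lambda,\ 0\le\theta\le1\}.$$

For $y=(x,t,e)\in Y$ and $b=(q,\theta)\in\Omega$, write $h=\theta(T-t)$. Let $\tilde H$ be continuous on $Y\times\Omega$ with

$$\Big|\tilde H(y,b)-\int_t^{t+h}H(x,q,\tau)\,d\tau\Big|\le C_0h^2.\tag{6}$$

One may take the integral itself, with $C_0=0$. Another choice is used in Sec. III-C. Put

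$$C=3K\Lambda(1+LT)+2C_0T,\tag{7}$$

and define

$$\begin{aligned}
F_i(y,b)&=(x+hw_i,\ t+h,\ e+h^2)\in Y,\\
r_i(y,b)&=\tilde H(y,b)-h\,q\cdot w_i,\\
g(y)&=J(x)-L_JM(T-t)-C\sqrt e .
\end{aligned}$$

Note that $|r_i|\le Ch$. In each round, Max announces a costate and a step length, and Min picks a vertex. The term $-C\sqrt e$ charges Max for the discretization error. The values with $k$ rounds are the continuous functions

$$v_0=g,\qquad v_{k+1}(y)=\max_{b\in\Omega}\min_{0\le i\le n}\big[r_i(y,b)+v_k(F_i(y,b))\big].\tag{8}$$

The choice $\theta=0$ gives $v_{k+1}\ge v_k$. Let $v_\infty=\sup_kv_k$. Since $i$ has finitely many values, passing to the limit gives

$$\min_i\big[r_i(y,b)+v_\infty(F_i(y,b))\big]\le v_\infty(y)\qquad\text{for all }b\in\Omega.\tag{9}$$

**Lemma 1.** *For $(x,t)\in X\times[0,T]$ and $N\ge1$,*

$$0\le V(x,t)-v_N(x,t,0)\le 2CT/\sqrt N.$$

*In particular, $v_\infty(x,t,0)=V(x,t)$.*

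The proof is given in the Supplementary.

### B. Auditing Antagonist Formulation

**State.** Write $\psi(y)=(1,y,|y|^2)$ and

$$[y;\alpha,\gamma]=(\alpha\psi(y),\gamma)\in\mathbb R^{n+5}.$$

We call $\alpha$ the *mass* and $\gamma$ the *budget*. A vector $\zeta\in\mathbb R^{5n+15}$ has four blocks: two *registers* in $\mathbb R^{n+5}$, a *message* in $\mathbb R^{n+3}$, and *stakes* $m=(\alpha_l,\gamma_l)_{l=0}^n\in\mathbb R^{2n+2}$.

The full state is $z=(\zeta,c,\mu)\in\mathbb R^{5n+18}$, with a *bid* $c\in\mathbb R$ and a *counter* $\mu\in\mathbb R^2$. The lift places $[(x,t,0);1,0]$ in the first register and zeros elsewhere:

$$\Psi(x,t)=(1,\ x,\ t,\ 0,\ |x|^2+t^2,\ 0,\dots,0).$$

**One round.** Fix $\Gamma\ge\max_X|J|+CT$ and let $\mathcal M=([0,1]\times[-2\Gamma,2\Gamma])^{n+1}$. In a round, Max announces $b$, Min places stakes, Max names an index $i$, and Min transfers the $i$th stake to the other register. These moves add to $\zeta$ elements of

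$$\begin{aligned}
\mathcal B_1&=\{(0,0,(b,0,|b|^2),0):b\in\Omega\},\\
\mathcal A_1&=\{(0,0,0,m):m\in\mathcal M\},\\
\mathcal B_2&=\{(0,0,(0,i,i^2),0):i=0,\dots,n\},
\end{aligned}$$

and $\mathcal A_2$, respectively. The last set is the convex hull of the vectors

$$\Big(-\big[y;\textstyle\sum_l\alpha_l,\sum_l\gamma_l\big],\ \ \tfrac14\big[F_i(y,b);\alpha_i,\gamma_i-\alpha_ir_i(y,b)\big],\ \ -(b,i,|b|^2+i^2),\ \ -m\Big)\tag{10}$$

over $y\in Y$, $b\in\Omega$, $0\le i\le n$ and $m\in\mathcal M$. All four sets are compact. An audit tests membership in

$$\mathcal K=\operatorname{conv}\{([y;\alpha,\gamma],0,0,0):y\in Y,\ 0\le\alpha\le1,\ \gamma\ge\alpha g(y)\}.$$

This set is closed, being the sum of a compact set and a ray.

**Lemma 2.** *Let $y\in Y$, $\alpha\in[0,1]$, $b\in\Omega$, $i\in\{0,\dots,n\}$ and $m\in\mathcal M$.*

*(a) $([y;\alpha,\gamma],0,0,0)\in\mathcal K$ if and only if $\gamma\ge\alpha g(y)$.*

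*(b) Suppose an element of $\mathcal A_2$ has first, third and fourth blocks $-[y;\alpha,\gamma]$, $-(b,i,|b|^2+i^2)$ and $-m$. Then $\alpha=\sum_l\alpha_l$ and $\gamma=\sum_l\gamma_l$, and its second block is $\frac14[F_i(y,b);\alpha_i,\gamma']$ with $\gamma'\le\gamma_i-\alpha_ir_i(y,b)$.*

*Proof.* If $\alpha\psi(y)=\sum_j\pi_j\psi(y^j)$ with $\pi_j\ge0$, then

$$\sum_j\pi_j|y^j-y|^2=\alpha|y|^2-2\alpha|y|^2+\alpha|y|^2=0.$$

Hence $y^j=y$ whenever $\pi_j>0$. In (a), every generator that contributes positive mass therefore has state $y$, and averaging the budget inequalities gives $\gamma\ge\alpha g(y)$. The converse is immediate.

In (b), write the element as a convex combination of vectors (10). The two sum identities follow by linearity. The computation above, applied to the message, shows that every contributing vector has the same $(b,i)$. Applied to the first block, it shows that every contributing vector with positive $i$th mass has state $y$. The second block is then linear in the $i$th stake, which gives the claim with equality. ∎

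**Stages.** Fix $N\in\{1,2,\dots,\infty\}$. Let $Q$ be the linear map that swaps the two registers and divides all of $\zeta$ by $4$. For $0\le k<N$ and $\iota\in\{1,2\}$, stage $j=2k+\iota$ uses

$$\mathcal A^j=Q^k\mathcal A_\iota,\qquad \mathcal B^j=Q^k\mathcal B_\iota.$$

Since $4^{-k}\le4\cdot2^{-j}$, we can fix $R$, independent of $N$, such that

$$|a|+|\beta|\le R\,2^{-j}\qquad(a\in\mathcal A^j,\ \beta\in\mathcal B^j).\tag{11}$$

At stage $0$, Min adds a number in $[-\Gamma,\Gamma]$ both to the bid and to the budget of the first register. At each stage $j\ge1$, Max first adds to $z$ a convex combination of the following *pure moves*:

- an *active* move $(\beta,\ 0,\ 2^{-j}(1,j))$ with $\beta\in\mathcal B^j$;
- a *pass* $(-a,\ 0,\ 0)$ with $a\in\mathcal A^j$.

Min then adds $(a,0,0)$ for some $a\in\mathcal A^j$.

**Terminal cost.** For integers $k\ge0$, define the affine function

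$$D_k(\mu)=\sum_{j=1}^{2k}2^{-j}(4k+1-2j)-(4k+1)\mu_1+2\mu_2.$$

Suppose Max has made finitely many pure moves, and let $S$ be the set of active stages. Since $4k+1-2j$ is positive exactly when $j\le2k$,

$$D_k(\mu)=\sum_{j\in S\triangle\{1,\dots,2k\}}2^{-j}\,|4k+1-2j|.\tag{12}$$

Thus $D_k$ vanishes exactly when Max has played $k$ full rounds and then only passed. Set

$$\mathcal C_N=\{z:\operatorname{dist}(\zeta,Q^k\mathcal K)\le4R\,D_k(\mu)\ \text{ for all integers }0\le k\le N\}.$$

This set is closed and convex. The terminal cost is $\hat J_N(z)=c$ on $\mathcal C_N$ and $+\infty$ elsewhere.

**Continuous time.** Assign the successive moves to consecutive subintervals of $[0,1)$ of lengths $1/(l(l+1))$, $l\ge1$. Let

$$U_1=[-\Gamma,\Gamma]\times\mathcal A_1\times\mathcal A_2,\qquad U_2=\prod_{\iota=1}^2\operatorname{conv}\big((\mathcal B_\iota\times\{1\})\cup((-\mathcal A_\iota)\times\{0\})\big).$$

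Each set of moves is the image of $U_1$ or $U_2$ under a linear map, whose norm at stage $j\ge1$ is $O(j2^{-j})$. On the corresponding subinterval, let the mover's matrix in (4) be this map times a nonnegative smooth bump of integral one. Let the other matrix be zero. For finite $N$, both matrices vanish after stage $2N$.

By convexity, the possible displacements over a subinterval are exactly the prescribed moves. We take the bumps to be rescalings of one compactly supported function. Their derivatives of each order grow polynomially in $j$, so $B_1$ and $B_2$ are $C^\infty$ on $[0,1]$.

Let $W_N(z)$ denote the value of this game on $[0,1]$ from $z$. We can now state the main result.

**Theorem 2.** *Under the assumptions of Sec. II, let $V$ be the Reach or the Avoid value. The construction above is a linear game (4) in $\mathbb R^{5n+18}$ with smooth matrices, compact convex input sets independent of $N$, and a proper, lower semicontinuous, convex terminal cost. Whichever player is given the non-anticipative strategies, for all $(x,t)\in X\times[0,T]$,*

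$$W_\infty(\Psi(x,t))=V(x,t),\tag{13}$$

*and for finite $N$,*

$$W_N(\Psi(x,t))\ \le\ V(x,t)\ \le\ W_N(\Psi(x,t))+\frac{2CT}{\sqrt N}.\tag{14}$$

The proof rests on three observations. Min cannot falsify the state update, by Lemma 2. Min gains nothing by splitting the stakes, because an insufficient budget leaves some branch underfunded. Finally, Max profits from an audit only at the end of a round, because otherwise the counter relaxes the test.

*Proof.* Put $v=v_N(x,t,0)$. We give a strategy for Min that guarantees a cost of at most $v$, and one for Max that guarantees at least $v$. The first also shows that $\hat J_N$ is proper.

Both strategies depend only on completed moves, so they are non-anticipative. Either can also be played against any non-anticipative strategy of the opponent: build the input signal one subinterval at a time, holding it at a fixed value during the opponent's turns. It follows that $W_N(\Psi(x,t))=v$ under both conventions. Lemma 1 then gives (13) and (14).

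*Step 1: Min against active moves.* Min bids $c=v$. This is allowed because $g(x,t,0)\le v\le V(x,t)$ implies $|v|\le|J(x)|+L_JMT\le\Gamma$.

Suppose Max makes only pure active moves. After $k$ rounds, Min maintains

$$\zeta=Q^k([y;\alpha,\gamma],0,0,0),\qquad \alpha\in\{0,1\},\qquad\gamma\ge\alpha\,v_{N-k}(y),\tag{15}$$

where $\infty-k=\infty$. This holds for $k=0$. When Max announces $b$, (8) or (9) provides $i^*$ with

$$r_{i^*}(y,b)+v_{N-k-1}(F_{i^*}(y,b))\le v_{N-k}(y).$$

Min stakes $(\alpha,\gamma)$ on $i^*$ and $(0,0)$ on every other index. When Max names $i$, Min plays $Q^k$ times the vector (10) for the current $(y,b,i,m)$.

The new mass and budget are $(\alpha,\gamma-\alpha r_i)$ if $i=i^*$, and $(0,0)$ otherwise. Hence (15) persists. The step lengths sum to at most $T$, so $|\gamma|\le\Gamma+CT\le2\Gamma$ and the stakes are admissible. Since $v_{N-k}\ge g$, we have $\zeta\in Q^k\mathcal K$ after stage $2k$.

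*Step 2: Min against all pure moves.* Min follows Step 1 until the first pass. Min cancels every pass exactly, and answers later active moves arbitrarily. We claim that $z\in\mathcal C_N$ after every stage.

Consider a finite play with active set $S$, and fix an integer $k\le N$. If $S=\{1,\dots,2k\}$, then $\zeta\in Q^k\mathcal K$ by Step 1 and $D_k=0$. Otherwise, let $j_0$ be the least element of $S\triangle\{1,\dots,2k\}$, and let $\zeta'$ be the value of $\zeta$ after stage $j_0-1$.

- If $j_0>2k$, the first $2k$ stages were active and the remaining stages before $j_0$ were cancelled passes. Thus $\zeta'\in Q^k\mathcal K$.
- If $j_0\le2k$, all stages before $j_0$ were active. Any active continuation to stage $2k$ would end in $Q^k\mathcal K$. By (11), $\operatorname{dist}(\zeta',Q^k\mathcal K)\le2R\,2^{-j_0}$.

In both cases, (11) also gives $|\zeta-\zeta'|\le2R\,2^{-j_0}$. By (12),

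$$\operatorname{dist}(\zeta,Q^k\mathcal K)\le4R\,2^{-j_0}\le4R\,D_k(\mu),$$

which proves the claim.

*Step 3: Min against arbitrary moves.* Min keeps a finite weighted family of pure plays whose mean state is the actual state. At each stage, Min writes Max's move as a finite convex combination of pure moves. Every play in the family is extended by each of these moves, with product weights, and answered as in Step 2. Min's actual move is the weighted mean of the answers, which belongs to the convex set $\mathcal A^j$.

By convexity, the actual state lies in $\mathcal C_N$ after each stage. By closedness, so does $z(1)$. The cost is therefore $c=v$.

*Step 4: Max forces a failed audit.* If Min bids $c\ge v$, the cost is at least $v$. Suppose $c<v$, and choose a finite $k\le N$ with $c<v_k(x,t,0)$. Using pure active moves, Max forces

$$\zeta\notin Q^l\mathcal K\quad\text{after stage }2l,\ \text{ for some }l\le k.\tag{16}$$

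Until (16) occurs, Max maintains after $l$ rounds

$$\zeta=Q^l([y;\alpha,\gamma],0,0,0),\qquad y\in Y,\quad 0\le\alpha\le1,\quad\gamma<\alpha\,v_{k-l}(y).\tag{17}$$

This holds for $l=0$. For $l<k$, Max announces a maximizer $b$ in the formula (8) for $v_{k-l}(y)$. After seeing the stakes, Max names an index minimizing

$$\Delta_i=\gamma_i-\alpha_i\big[r_i(y,b)+v_{k-l-1}(F_i(y,b))\big].$$

If Min's reply ends outside $Q^{l+1}\mathcal K$, then (16) holds. Otherwise the reply has cleared the old register, the message and the stakes, so Lemma 2(b) applies. The stakes then sum to $(\alpha,\gamma)$, and

$$\sum_i\Delta_i\le\gamma-\alpha\,v_{k-l}(y)<0.$$

The named index thus has $\Delta_i<0$, and Lemma 2(b) gives (17) for $l+1$. At $l=k$, (17) reads $\gamma<\alpha g(y)$, and (16) follows from Lemma 2(a).

*Step 5: Max preserves the failure.* Once (16) holds, choose $p$ with

$$p\cdot\zeta>\sup_{\zeta'\in Q^l\mathcal K}p\cdot\zeta'.$$

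At every later stage $j$, Max passes with an element $a'$ minimizing $p\cdot a$ over $\mathcal A^j$. Any reply $a$ satisfies $p\cdot(a-a')\ge0$, so the final $\zeta$ is still outside $Q^l\mathcal K$. Passes leave the counter unchanged, so $D_l(\mu)=0$. Hence $z(1)\notin\mathcal C_N$, and the cost is $+\infty$. ∎

**Remark 1.** If $V$ were already known, one could simply extend it from the paraboloid to a convex function. The construction above uses no such knowledge. Apart from a priori constants, the dynamics enter only through one evaluation of $\tilde H$ in each vector (10), and $J$ enters only through $\mathcal K$. No state grid or simulated trajectory is involved.

The theorem has the following consequences for reachable sets and for the Hopf formula.

**Corollary 1 (Exact reachable sets).** *For $(x,t)\in X\times[0,T]$ and $\bar c\in\mathbb R$, we have $V(x,t)\le\bar c$ if and only if Min can steer $\Psi(x,t)$ into the closed convex target $\{\hat J_\infty\le\bar c\}$ against every play of Max.*

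*Proof.* The two strategies in the proof of Theorem 2 guarantee costs of at most and at least $V(x,t)$, respectively. ∎

Since (13) holds at all times, any optimal feedback computed from $V$ on $X\times[0,T]$ can equally be computed from $W_\infty\circ\Psi$.

**Corollary 2 (Lipschitz envelopes of any accuracy).** *For each $\eta>0$, there are a finite $N$ and a globally Lipschitz convex terminal cost for which the $N$-round linear game has a value $W$ satisfying*

$$V-\eta\le W\circ\Psi\le V\qquad\text{on }X\times[0,T].$$

*This envelope is conservative for Avoid. Adding $\eta$ to the cost makes it conservative for Reach. The value $W$ is given exactly by $2N+1$ nested Hopf formulas (5), one per stage.*

*Proof.* Choose $N\ge(4CT/\eta)^2$ and consider the costs

$$\hat J^\lambda(z)=c+\lambda\operatorname{dist}(z,\mathcal C_N),$$

which increase to $\hat J_N$ as $\lambda\to\infty$. Backward induction applies at each stage the operator

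$$w\ \mapsto\ \sup_\beta\min_a w(\,\cdot+\beta+a),$$

where $\beta$ and $a$ range over the moves of Max and Min, with $\beta=0$ at stage $0$. This is the functional form of Pontryagin's alternating sums [17].

The operator preserves convexity and Lipschitz continuity. Substituting $w=w^{\star\star}$ and applying the minimax theorem to the compact convex set of moves $a$ turns it into (5) on the interval of that stage.

Because the minimum is over a compact set, the operator also commutes with increasing limits of continuous functions. The values at $\Psi(x,t)$ therefore increase to the continuous function $v_N(x,t,0)$. By Dini's theorem, the difference is uniformly at most $\eta/2$ for large $\lambda$. Now apply (14). ∎

### C. Determination of the Input Sets

Optimizing over the convex hull of (10) may itself be difficult. However, the proofs above use only the following facts:

- $\mathcal A_2$ is compact and convex and contains the vectors (10);
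- $\mathcal K$ is closed and convex, and its last three blocks are zero;
- both sets satisfy Lemma 2.

For smooth systems, these requirements can be met with Taylor remainder bounds. The convexification below is the one used in the $\alpha$BB method [18].

**Corollary 3 (Explicit convex data).** *Suppose in addition that $f=f_0(x,\tau)+f_1(x,\tau)u+f_2(x,\tau)d$ with $C^2$ coefficients, and that $\mathcal U$, $\mathcal D$ and $J$ are convex. Then Theorem 2 and Corollaries 1 and 2 hold with $\mathcal A_2$ and $\mathcal K$ replaced by the sets defined below. Evaluating $H_{\rm lin}$ then requires at most $O(n)$ convex programs in $O(n)$ variables. Their constraints are evaluated using the coefficients of $f$ at one point, a linear maximization over one input set and a projection onto the other.*

*Proof.* We treat *Reach*. For *Avoid*, interchange $(f_1,\mathcal U)$ and $(f_2,\mathcal D)$. With coefficients evaluated at $(x,t)$, take

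$$\tilde H=h\,q\cdot f_0+\max_{d\in\mathcal D}h\,q\cdot f_2d+\min_{u\in\mathcal U}\big(h\,q\cdot f_1u+\tfrac12h^2|u|^2\big).$$

This satisfies (6) for some $C_0$, since $f$ is Lipschitz in time on compact sets.

With $p=f_1^\top q$, the last term equals $\frac12\operatorname{dist}(-p,h\mathcal U)^2-\frac12|p|^2$. The squared distance is jointly convex in $(p,h)$ for $h\ge0$, and is Lipschitz on bounded sets. A convex Lipschitz function composed with a $C^2$ map is semiconvex on a compact convex set. Hence there is $\kappa$ such that $G+\kappa|\cdot|^2$ is convex on $Y\times\Omega$ whenever $G$ is $r_i$, a coordinate of $\psi\circ F_i$, or the negative of such a coordinate.

For $Z=Y$ or $Z=\Omega$, define the closed convex cone

$$\mathcal L(Z)=\{(\alpha,\omega,\nu):\alpha\ge0,\ \omega\in\alpha Z,\ |\omega|^2\le\alpha\nu,\ 0\le\nu\le\alpha\max_{y\in Z}|y|^2\}.$$

For $y\in Z$, the functional $\nu-2y\cdot\omega+\alpha|y|^2$ is nonnegative on this cone and vanishes only on multiples of $\psi(y)$. Thus, if two elements of the cone sum to a multiple of $\psi(y)$, both are multiples of $\psi(y)$.

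For each $i$, let $\mathcal A_{2,i}$ consist of the vectors

$$\Big(-\big(P+P',\textstyle\sum_l\gamma_l\big),\ \ \tfrac14(o,\gamma'),\ \ -(\bar b,i,\bar\nu+i^2),\ \ -m\Big),\qquad m\in\mathcal M,$$

subject to the following conditions.

1. $P=(\alpha_i,\omega_1,\nu_1)$ and $P'$ lie in $\mathcal L(Y)$, and $P'$ has first coordinate $\sum_{l\ne i}\alpha_l$.
2. $E=(\alpha_i,\omega_2,\nu_2)$ and $(1,\bar b,\bar\nu)-E$ lie in $\mathcal L(\Omega)$.
3. With $\omega=(\omega_1,\omega_2)$ and $\sigma=\nu_1+\nu_2-|\omega|^2/\alpha_i$,

$$\big\|o-\alpha_i\psi(F_i(\omega/\alpha_i))\big\|_\infty\le\kappa\sigma,\qquad -3\Gamma\le\gamma'\le\gamma_i-\alpha_ir_i(\omega/\alpha_i)+\kappa\sigma.$$

Terms involving division by a zero mass are zero, by continuity. These conditions are convex, because $\alpha_iG(\omega/\alpha_i)-\kappa\sigma$ is the perspective of $G+\kappa|\cdot|^2$ minus a linear function.

Let $\mathcal A_2=\operatorname{conv}\bigcup_i\mathcal A_{2,i}$. This set is compact. It contains (10), as is seen by taking $P=\alpha_i\psi(y)$ and $E=\alpha_i\psi(b)$.

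We check Lemma 2(b). Condition 2 gives $\bar\nu\ge|\bar b|^2$. On $\mathcal A_{2,i'}$, the affine function of the message

$$(\bar\nu+i'^2)-2b\cdot\bar b-2ii'+|b|^2+i^2$$

is therefore at least $(i'-i)^2$. It vanishes at the prescribed message, so the element lies in $\mathcal A_{2,i}$. The sum identities hold by definition. The property of the cones gives $P=\alpha_i\psi(y)$ and $E=\alpha_i\psi(b)$. Hence $\sigma=0$, and condition 3 gives the required second block.

Since $g$ is convex, we may take

$$\mathcal K=\{((\alpha,\omega,\nu,\gamma),0,0,0):(\alpha,\omega,\nu)\in\mathcal L(Y),\ \alpha\le1,\ \gamma\ge\alpha g(\omega/\alpha)\}.$$

This set is closed and convex and satisfies Lemma 2(a). Finally, the support function of $\mathcal A_2$ is the maximum of those of the $n+1$ sets $\mathcal A_{2,i}$, while those of $\mathcal A_1$, $\mathcal B_1$ and $\mathcal B_2$ are elementary. ∎

The quantity $\kappa\sigma$ plays the role of the linearization error in Theorem 1. Here its size depends on the variance $\sigma$, which the audit forces to be zero.

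## IV. Comparison on the Planar Rotation System

We now show that a richer lift alone does not remove the gap in Theorem 1. Consider the *Reach* game for (2), and let $\mathbb S$ be the unit circle. Then $V(x,0)=-\frac12$ on $\mathbb S$, so the feasible tube of [1] contains $\mathbb S$.

Let $\Theta:\mathbb R^2\times[0,T]\to\mathbb R^{n'}$ be any $C^1$ lift, and consider

$$\dot z=A(\tau)z+B(\tau)u+\varepsilon,\qquad\varepsilon\in\mathcal E(\tau),$$

with continuous matrices and uniformly bounded error sets. Any constant term of the model can be included in $\mathcal E(\tau)$. Suppose that the error is *global*, in the sense that it covers the residual on the whole circle at each time:

$$\partial_\tau\Theta+D_x\Theta\,f(x,u)-A\Theta-Bu\in\mathcal E(\tau)\qquad(x\in\mathbb S,\ |u|\le1).\tag{18}$$

Let $\hat J$ be proper, lower semicontinuous and convex, with $\hat J(\Theta(x,T))\ge J(x)$ on $\mathbb S$. Let $V_{\mathcal E}$ be the *Reach* value at time $0$ against non-anticipative errors. The envelope of Theorem 1 is the case $\Theta(x,\tau)=x$.

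**Theorem 3.** *Every such envelope, in any dimension $n'$, satisfies*

$$\sup_{x\in\mathbb S}\big[V_{\mathcal E}(\Theta(x,0))-V(x,0)\big]\ge2.$$

*Proof.* Fix $\eta>0$. Since $J(-1,0)=\frac32$, there is an affine minorant $p\cdot z+c_0$ of $\hat J$ whose value at $\Theta((-1,0),T)$ is at least $\frac32-\eta$. Let $\dot P=-A^\top P$ with $P(T)=p$, and set

$$\varphi(x,\tau)=P(\tau)\cdot\Theta(x,\tau),\qquad\bar\varphi(\tau)=\max_{x\in\mathbb S}\varphi(x,\tau).$$

Choose a measurable maximizer $x^*(\tau)$. The function $\bar\varphi$ is Lipschitz, and $\bar\varphi(\cdot)-\varphi(x^*(\tau),\cdot)$ has a minimum at $\tau$. Hence $\bar\varphi'(\tau)=\partial_\tau\varphi(x^*(\tau),\tau)$ almost everywhere. Since $f$ is tangent to $\mathbb S$, we also have $\nabla_x\varphi\cdot f=0$ at $x^*(\tau)$ for every $u$.

Start from $\Theta(x^*(0),0)$, and let the antagonist play the residual (18) at $(x^*(\tau),u(\tau))$. This strategy is non-anticipative. For every control,

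$$\frac d{d\tau}(P\cdot z)=\big(\partial_\tau\varphi+\nabla_x\varphi\cdot f\big)\big|_{x^*(\tau)}=\bar\varphi'(\tau)\quad\text{a.e.}$$

Therefore $\hat J(z(T))\ge\bar\varphi(T)+c_0\ge\frac32-\eta$. Since $V(x^*(0),0)=-\frac12$ and $\eta$ is arbitrary, the claim follows. ∎

The gap of 2 is the entire range of $J$ on the circle. Thus each of these envelopes fails to certify some point of $\mathbb S$, although every such point can reach the center of the target. Theorem 2 represents the same value exactly in dimension $28$. It avoids the obstruction because its linear state is not required to follow the lifted nonlinear trajectory.

## V. Conclusion

On bounded sets of initial states, the value of a Lipschitz nonlinear reachability game equals the value of a linear game with a convex cost in dimension $5n+18$. Finite truncations give conservative envelopes of arbitrary accuracy, which a $C^1$ lift with a convex cost and a global antagonistic error cannot always provide.

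The exact game has its own inputs and clock, and we do not solve it by a single Hopf formula. Direct evaluation of the nested formulas may be exponentially expensive in $N$, and we have not bounded the Lipschitz constant in Corollary 2. Tractable relaxations between the envelope of [1] and the exact one are a natural subject for further work.

## Supplementary

### A. Motion of the Guide

The following is a form of the stability property of game values [10], [11].

**Lemma 3.** *Let $(V,H)$ be the Reach or the Avoid pair. For $\chi,q\in\mathbb R^n$ and $0\le t\le t+h\le T$, there are points $\chi^\pm$ with $|\chi^\pm-\chi|\le Mh$ such that*

$$V(\chi^-,t+h)\le V(\chi,t),\qquad q\cdot(\chi^--\chi)\ge\int_t^{t+h}H(\chi,q,\tau)\,d\tau-\tfrac12LM|q|h^2,$$

$$V(\chi^+,t+h)\ge V(\chi,t),\qquad q\cdot(\chi^+-\chi)\le\int_t^{t+h}H(\chi,q,\tau)\,d\tau+\tfrac12LM|q|h^2.$$

*Proof.* Consider *Reach*. Along any trajectory from $\chi$, replacing $\xi(\tau)$ by $\chi$ in $\int_t^{t+h}q\cdot f\,d\tau$ changes the integral by at most $\frac12LM|q|h^2$.

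A Borel selection of $\arg\max_dq\cdot f(\chi,u,d,\tau)$ defines a non-anticipative strategy. Under it, every endpoint satisfies the required lower bound on $q\cdot(\xi(t+h)-\chi)$. By (3), the infimum of $V(\cdot,t+h)$ over these endpoints is at most $V(\chi,t)$. A limit point of a minimizing sequence gives $\chi^-$.

Next, take a measurable control in $\arg\min_u\max_dq\cdot f(\chi,u,d,\tau)$. Every resulting endpoint satisfies the required upper bound. By (3), the supremum of $V(\cdot,t+h)$ over these endpoints is at least $V(\chi,t)$. A limit point of a maximizing sequence gives $\chi^+$.

For *Avoid*, $-V^-$ is the *Reach* value for the cost $-J$, and $H^-(x,q,\tau)=-H(x,-q,\tau)$. Apply the *Reach* case with $-q$ and interchange $\chi^+$ and $\chi^-$. ∎

### B. Proof of Lemma 1

Put $C_1=\frac12\Lambda LM+C_0$. Since $M\le K$, definition (7) gives

$$2C_1T+2K\Lambda(1+LT)\le C,\qquad 3K\Lambda+C_1T\le C.\tag{19}$$

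We also use $|H(x,q,\tau)-H(\chi,q,\tau)|\le L|q||x-\chi|$.

*Upper bound on $v_N$.* Let $\lambda(t)=\Lambda(1+L(T-t))$. We prove by induction that, for all $(x,t,e)\in Y$ and $\chi\in\mathbb R^n$,

$$v_k(x,t,e)\le V(\chi,t)+\lambda(t)\rho-C\sqrt e,\qquad\rho=\sqrt{|x-\chi|^2+K^2e}.\tag{20}$$

For $k=0$, this follows from $\lambda(t)\ge L_J$ and

$$V(\chi,t)\ge J(x)-L_J|x-\chi|-L_JM(T-t).$$

For the induction step, fix $b$ and take $\chi^-$ from Lemma 3. The simplex contains the ball of radius $M$, so there are convex weights $\pi_i$ with $\sum_i\pi_ihw_i=\chi^--\chi$. Then

$$\sum_i\pi_ir_i\le\Lambda Lh\rho+C_1h^2,\qquad\sum_i\pi_i|x+hw_i-\chi^-|^2\le|x-\chi|^2+K^2h^2.$$

Let $\rho_i$ be the value of $\rho$ for the state $F_i(y,b)$ and the guide $\chi^-$. Set $\delta=\sqrt{e+h^2}-\sqrt e$. Concavity of the square root and $\rho\ge K\sqrt e$ give

$$\sum_i\pi_i\rho_i\le\sqrt{\rho^2+2K^2h^2}\le\rho+K\big(\sqrt{e+2h^2}-\sqrt e\big)\le\rho+2K\delta.$$

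Also $h^2\le2T\delta$, because $e+h^2\le T^2$. Bounding the minimum by the weighted mean and using (20) with guide $\chi^-$, we obtain

$$\begin{aligned}
\min_i\big[r_i+v_k(F_i)\big]\le{}&V(\chi,t)+\big(\lambda(t+h)+\Lambda Lh\big)\rho-C\sqrt e\\
&+\big(2C_1T+2K\lambda(t+h)-C\big)\delta.
\end{aligned}$$

The coefficient of $\rho$ equals $\lambda(t)$, and that of $\delta$ is nonpositive by (19). Maximizing over $b$ proves (20) for $k+1$. Taking $e=0$ and $\chi=x$ gives $v_N(x,t,0)\le V(x,t)$.

*Lower bound on $v_N$.* Set

$$h=\frac{T-t}N,\qquad t_k=t+kh,\qquad\epsilon=\frac{KT}{\sqrt N},\qquad\lambda_k=L_Je^{L(T-t_k)}\le\Lambda.$$

The function $\varrho(a)=\sqrt{|a|^2+\epsilon^2}$ has gradient of norm at most $1$ and Hessian of norm at most $1/\epsilon$.

Start with $x_0=\chi_0=x$, and write $\varrho_k=\varrho(\chi_k-x_k)$. In round $k=0,\dots,N-1$, Max plays

$$\theta=\frac1{N-k},\qquad q=\lambda_{k+1}\nabla\varrho(\chi_k-x_k).$$

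The step length is then $h$. Let $\chi_{k+1}$ be the point $\chi_k^+$ from Lemma 3. For any reply $i$, we have $x_{k+1}=x_k+hw_i$ and $|\chi_{k+1}-\chi_k-hw_i|\le2Kh$. Taylor's formula, Lemma 3 and (6) give

$$\begin{aligned}
\lambda_{k+1}\varrho_{k+1}&\le\lambda_{k+1}\varrho_k+q\cdot(\chi_{k+1}-\chi_k-hw_i)+2\Lambda K^2h^2/\epsilon\\
&\le\lambda_{k+1}(1+Lh)\varrho_k+r_i+\big(C_1+2\Lambda K^2/\epsilon\big)h^2.
\end{aligned}$$

Since $\lambda_{k+1}(1+Lh)\le\lambda_k$, these inequalities telescope. With $\sum r$ denoting the total running payoff,

$$L_J\varrho_N\le\sum r+\frac{3K\Lambda T}{\sqrt N}+\frac{C_1T^2}N\le\sum r+\frac{CT}{\sqrt N},$$

where the last step uses (19).

By the choice of the guide, $J(\chi_N)=V(\chi_N,T)\ge V(x,t)$. The final state $y_N$ has time $T$ and $e=Nh^2\le T^2/N$. Therefore

$$\sum r+g(y_N)\ \ge\ \sum r+J(\chi_N)-L_J\varrho_N-\frac{CT}{\sqrt N}\ \ge\ V(x,t)-\frac{2CT}{\sqrt N}.$$

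This holds for every sequence of replies, so $v_N(x,t,0)\ge V(x,t)-2CT/\sqrt N$. ∎
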